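\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\begin{document}

\title{\bf Fixed-parameter tractability of huge tables\\ via sign patterns of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The huge three-way table problem asks for an $l\times m\times n$ table with prescribed line
sums, where $n$ is written in binary and the layers come in $t$ types. Onn proved that it is
fixed-parameter tractable with parameters $l,m$, and also with parameters $l,t$, using
$n$-fold integer programming and an integer Carath\'eodory theorem. We give a short proof
whose only outside ingredient is maximum flow. Its main point is that layers whose row and
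column sums have the same sign pattern across all cuts can be merged into one layer without
loss. This leaves a table of bounded dimensions.
\end{abstract}

\section{Introduction}

Multiway tables have been studied in optimization since Motzkin \cite{Mot}. In the three-way
problem one seeks an $l\times m\times n$ array of nonnegative integers with prescribed sums
along all lines. De Loera and Onn showed that feasibility is NP-complete even when $l=3$
\cite{DO1}, and that this case is universal for bounded integer programming \cite{DO2}.
Hemmecke, Onn and Romanchuk \cite{HOR} showed, through Graver bases of $n$-fold integer
programs, that the problem is {\em fixed-parameter tractable} with parameters $l,m$. This
means that the running time is a computable function of the parameters times a polynomial in
the input length whose degree is an absolute constant.

The {\em huge} problem, treated in \cite{OS,Onn}, is as follows. A {\em type} is a pair
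$b=(u,v)\in\Z_+^m\times\Z_+^l$ with $\sum_ju_j=\sum_iv_i$. A {\em layer of type $b$} is a
matrix in $\Z_+^{l\times m}$ with column sums $u$ and row sums $v$. The input lists types
$b^1,\dots,b^t$, not necessarily distinct, positive integers $n_1,\dots,n_t$ with sum $n$, and
a matrix $w\in\Z_+^{l\times m}$ of vertical sums, with all numbers in binary. (An input in
which some pair $(u,v)$ has unequal totals is rejected at once.) We must write $w$ as a sum of
$n$ layers, $n_k$ of them of type $b^k$ for each $k$, or report that this is impossible. The
answer is given in {\em compact form}, as a list of triples $(k,z,\lambda)$, each standing for
$\lambda$ copies of a layer $z$ of type $b^k$. The ordinary problem is the case where all $n_k=1$.

We give a new proof of the main theorem of Onn \cite{Onn}.

\vskip.2cm\noindent{\bf Theorem \ref{tables}}\hskip.2cm{\em
Deciding the huge $l\times m\times n$ table problem with $t$ types, and finding a table in
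compact form when there is one, is fixed-parameter tractable
\begin{enumerate}
\item with parameters $l,m$, where $t$ is variable and unary-encoded;
\item with parameters $l,t$, where $m$ is variable and unary-encoded.
\end{enumerate}}

As in \cite{Onn}, the second part applies to flows with a huge number of consumers.

\vskip.2cm\noindent{\bf Corollary \ref{commodity}}\hskip.2cm{\em
Huge multicommodity flow with $l$ commodities and $t$ consumer types is fixed-parameter
tractable with parameters $l,t$.}

\vskip.3cm
The proof in \cite{Onn} merges the layers of each type into one, following Onn and
Sarrabezolles \cite{OS}, and then needs two substantial tools. The merged problem still has
$t$ layers and is solved by the $n$-fold algorithm of \cite{HOR}. Its layers are then split by
an algorithmic integer Carath\'eodory theorem, built from the decomposition theorem of Baum and
Trotter \cite{BT} and the equivalence of separation and optimization. Later $n$-fold
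algorithms such as \cite{KLO,CKLPP,Lig} can take the place of \cite{HOR}, and Knop et al.\
\cite[Theorem 5]{KKLMO} solve general huge $n$-fold programs directly, through a proximity
theorem for a configuration linear program. These results reach far beyond tables, but they
too rest on Graver bases.

We need neither tool. Define the {\em pattern} of a type $(u,v)$ to be the set of pairs
$(I,J)$, with $I$ a set of rows and $J$ a set of columns, such that
$\sum_{i\in I}v_i>\sum_{j\in J}u_j$. We show that layers can be merged as soon as they share a
pattern.

\vskip.2cm\noindent{\bf Lemma \ref{split}}\hskip.2cm{\em
Let $b^1,\dots,b^t$ be types with a common pattern and let $n_1,\dots,n_t\in\Z_+$. Every layer
$y$ of type $\sum_kn_kb^k$ is a sum of $\sum_kn_k$ layers, $n_k$ of them of type $b^k$. Such a
sum can be found in compact form in polynomial time, with $l,m,t$ variable.}

\vskip.3cm
The proof is one inequality and a greedy loop. The number of patterns is bounded in terms of
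$l$ and $m$, so the lemma disposes of the large $n$ and the large $t$ together. What remains
is a bounded system of equations, which we solve one binary digit at a time. This gives a
worse dependence on the parameters than the $n$-fold methods do, see Section 4, but the
theorem makes no claim about that dependence.

Several of the ideas have precedents. Patterns are a form of the familiar chambers of
transportation polytopes, see \cite{DKOS}. The existence part of Lemma \ref{split} is closely
related to the additivity of integer points under Minkowski sums in unimodular settings, due
to Danilov and Koshevoy \cite{DK}. For one type it follows from \cite{BT}, and short
decompositions were obtained by Gijswijt and Regts \cite{GR}. Our loop is the usual
Birkhoff--von Neumann peeling, analyzed like Euclid's algorithm. The closest algorithmic notion
is the {\em faithful decomposition} of Cslovjecsek et al.\ \cite{CKLPP}, which Lassota and
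Ligthart \cite{LL} combine with hyperplane arrangements. They break each right-hand side into
many small ones so that every solution breaks up accordingly. We use the same property in the
opposite direction, and so need no bound on the size of the pieces. Koana and Kumabe \cite{KK}
solve huge bin packing by aggregating bins into boundedly many classes that can be decomposed
again. Finally, the digit method is the standard automaton for linear equations, see Boudet
and Comon \cite{BC}. Our contribution is the merging by patterns and the elementary proof that
results from it.

Section 2 proves the two lemmas we need. Section 3 deduces Theorem \ref{tables} and
Corollary \ref{commodity}, and extends the argument to totally unimodular bricks. Section 4
lists some questions.

\section{Splitting layers and solving bounded systems}

Write $[l]:=\{1,\dots,l\}$. For $I\subseteq[l]$ and $J\subseteq[m]$ let $\bar I$ and $\bar J$
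be their complements, and let $v(I)$, $u(J)$ and $y(I\times J)$ denote the sums of the entries
of $v$, $u$ and $y$ over the indicated sets. For a type $b=(u,v)$ put
$$e_{I,J}(b)\ :=\ v(I)-u(J)\ .$$
This is linear in $b$, and the pattern of $b$ is $\{(I,J):e_{I,J}(b)>0\}$. Inequalities between
matrices or vectors are entrywise.

We use the maximum flow theorem \cite{FF,EK}: in a network with nonnegative integer
capacities, an integer flow whose value equals the minimum capacity of a cut can be found in
polynomial time. It has the following classical consequence, due to Gale \cite{Gal}.

\begin{proposition}\label{gale}
Let $b$ be a type and let $y\in\Z_+^{l\times m}$ satisfy $e_{I,J}(b)\leq y(I\times\bar J)$ for
all $I,J$. Then a layer $z\leq y$ of type $b$ exists and can be found in polynomial time.
\end{proposition}

\begin{proof}
Let $b=(u,v)$. Take arcs from a source to each row $i$ with capacity $v_i$, from each row $i$
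to each column $j$ with capacity $y_{i,j}$, and from each column $j$ to a sink with capacity
$u_j$. The cut with rows $I$ and columns $J$ on the source side has capacity
$v(\bar I)+y(I\times\bar J)+u(J)\geq v([l])=u([m])$. So an integer maximum flow saturates all
arcs at the source and the sink, and its values on the other arcs form $z$.
\end{proof}

We can now prove the main lemma.

\begin{lemma}\label{split}
Let $b^1,\dots,b^t$ be types with a common pattern and let $n_1,\dots,n_t\in\Z_+$. Every layer
$y$ of type $\sum_kn_kb^k$ is a sum of $\sum_kn_k$ layers, $n_k$ of them of type $b^k$. Such a
sum can be found in compact form in polynomial time, with $l,m,t$ variable.
\end{lemma}

\begin{proof}
If all $n_k$ vanish then $y=0$ and we stop. Otherwise pick $k$ with $n_k\geq1$. We check that
Proposition \ref{gale} applies to $b^k$ and $y$. If $(I,J)$ is not in the common pattern then
$e_{I,J}(b^k)\leq0\leq y(I\times\bar J)$. If it is, then $e_{I,J}(b^r)>0$ for every $r$, and so
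\begin{equation}\label{key}
e_{I,J}(b^k)\ \leq\ \sum_rn_r\,e_{I,J}(b^r)\ =\ y(I\times[m])-y([l]\times J)
\ \leq\ y(I\times\bar J)\ .
\end{equation}
Hence we can find a layer $z\leq y$ of type $b^k$. Take as many copies of it as possible,
$$\lambda\ :=\ \min\bigl(\{n_k\}\cup\{\lfloor y_{i,j}/z_{i,j}\rfloor:z_{i,j}>0\}\bigr)\ \geq\ 1\ .$$
Output $(k,z,\lambda)$, and replace $y$ by $y-\lambda z$ and $n_k$ by $n_k-\lambda$. The
hypotheses still hold, and we repeat.

In each round either $n_k$ drops to zero, or some entry satisfies
$y_{i,j}-\lambda z_{i,j}<z_{i,j}\leq\lambda z_{i,j}$ and hence drops to less than half its
value. No $n_k$ and no entry ever increases. So the number of rounds is at most $t$ plus the
total number of binary digits in the original $y$.
\end{proof}

The second lemma is standard \cite{BC}, and we include its proof.

\begin{lemma}\label{digits}
Given $B\in\{0,\pm1\}^{M\times N}$, $a\in\Z^M$ and $L\in\Z_+$, we can find
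$x\in\{0,\dots,2^L-1\}^N$ with $Bx=a$, or report that there is none, in time $2^N(2N+1)^M$
times a polynomial in $M,N,L$ and the binary length of $a$.
\end{lemma}

\begin{proof}
For $s=0,\dots,L$ let
$$R_s\ :=\ \Z^M\cap\left\{2^{-s}(a-Bx)\ :\ x\in\{0,\dots,2^s-1\}^N\right\}\ .$$
Then $R_0=\{a\}$, and there is a solution if and only if $0\in R_L$. Every point of $R_s$ is
within $N$ of $2^{-s}a$ in each coordinate, so $|R_s|\leq(2N+1)^M$. Writing the vectors in
$\{0,\dots,2^{s+1}-1\}^N$ as $x+2^s\epsilon$, with $x\in\{0,\dots,2^s-1\}^N$ and
$\epsilon\in\{0,1\}^N$, gives
$$R_{s+1}\ =\ \Z^M\cap\left\{\tfrac12(\rho-B\epsilon)\ :\ \rho\in R_s\,,\ \epsilon\in\{0,1\}^N\right\}\ ,$$
since $\frac12(\rho-B\epsilon)$ can be integer only if $\rho$ is. So we compute
$R_0,\dots,R_L$ in turn, keeping one witness $x$ for each point.
\end{proof}

\section{Huge tables reduce to bounded tables}

\begin{theorem}\label{tables}
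Deciding the huge $l\times m\times n$ table problem with $t$ types, and finding a table in
compact form when there is one, is fixed-parameter tractable
\begin{enumerate}
\item with parameters $l,m$, where $t$ is variable and unary-encoded;
\item with parameters $l,t$, where $m$ is variable and unary-encoded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_1,\dots,K_p$ be any partition of $[t]$ such that the types in each class share a
pattern. The {\em merged problem} asks for layers $y^1,\dots,y^p$ with sum $w$, where $y^q$
has type $\sum_{k\in K_q}n_kb^k$. It is an ordinary $l\times m\times p$ table problem, with
data of polynomial length. A solution of the huge problem gives a solution of the merged one,
by adding up the layers of each class. Conversely, applying Lemma \ref{split} to each $y^q$
turns a solution of the merged problem into a compact solution of the huge one in polynomial
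time. So it suffices to solve the merged problem for a partition of our choice.

For part 1, compute the pattern of each type by $2^{l+m}$ comparisons, and group the types by
pattern. Then $p\leq2^{2^{l+m}}$. The merged problem is a system of $M=lm+(l+m)p$ equations
with $0/1$ coefficients in $N=lmp$ nonnegative integer unknowns. No unknown can exceed the
largest entry of $w$, so Lemma \ref{digits} solves the system, with $L$ the binary length of
that entry. Since $M$ and $N$ are bounded in terms of $l$ and $m$, this proves part 1.

For part 2, take the partition into singletons, for which no pattern has to be computed. The
merged problem is an ordinary $l\times m\times t$ table problem. Exchanging the last two
indices makes it an ordinary $l\times t\times m$ table problem, that is, an instance with
$l\times t$ layers and $m$ types of multiplicity one. Part 1 solves it with parameters $l,t$.
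\end{proof}

We turn to the {\em huge multicommodity flow problem}, with $l$ commodities, $m$ suppliers, and
$n_k$ consumers of type $k$ for $k\in[t]$. Supplier $j$ must ship exactly $w_{i,j}$ units of
commodity $i$. Each consumer of type $k$ must receive exactly $v^k_i$ units of commodity $i$,
and may receive at most $u^k_j$ units in total from supplier $j$. Flows are nonnegative
integers, $m$ is unary-encoded, and all $n_k,w_{i,j},v^k_i,u^k_j$ are binary-encoded.

\begin{corollary}\label{commodity}
Huge multicommodity flow with $l$ commodities and $t$ consumer types is fixed-parameter
tractable with parameters $l,t$.
\end{corollary}

\begin{proof}
As in \cite{Onn}, let an extra commodity fill the unused capacity, by setting
$$v^k_{l+1}\ :=\ \sum_ju^k_j-\sum_{i\leq l}v^k_i\,,\qquad
w_{l+1,j}\ :=\ \sum_kn_ku^k_j-\sum_{i\leq l}w_{i,j}\ .$$
If one of these numbers is negative then there is no flow. Otherwise, recording what each
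consumer receives as an $(l+1)\times m$ layer identifies the feasible flows with the huge
tables having types $(u^k,v^k)$ and vertical sums $w$. Apply part 2 of Theorem \ref{tables}.
\end{proof}

The same argument also recovers the extension to huge $n$-fold programs stated in \cite{Onn}.
Here $A$ is a totally unimodular matrix with $d$ columns, and a {\em brick of type $k$} is an
$x\in\Z^d$ with $Ax=\gamma^k$ and $\alpha^k\leq x\leq\beta^k$. We seek $n_k\geq1$ bricks of
type $k$, for each $k\in[t]$, with total sum $\gamma^0$. All the data are integer and
binary-encoded, and $t$ is unary-encoded.

\begin{theorem}\label{nfold}
This problem is fixed-parameter tractable with parameter $d$.
\end{theorem}

\begin{proof}
A repeated row of $A$ is either redundant or shows infeasibility, so assume that $A$ has at
most $3^d$ rows. Represent a brick $x$ of type $k$ by $z:=(x-\alpha^k,\beta^k-x)$. The bricks
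of type $k$ become the $z\in\Z_+^{2d}$ with $Dz=b^k$, where
$$D\ :=\ \begin{pmatrix}A&0\\ I_d&I_d\end{pmatrix}\,,\qquad
b^k\ :=\ (\gamma^k-A\alpha^k,\ \beta^k-\alpha^k)\ ,$$
and their required sum is $w:=(\gamma^0-\sum_kn_k\alpha^k,\ \sum_kn_k\beta^k-\gamma^0)$.
The matrix $D$ is totally unimodular, and $y=0$ is the only $y\geq0$ with $Dy=0$.

Proposition \ref{gale} has the following analogue, where $(hD)^+$ is the entrywise positive
part of $hD$. Let $b$ and $y\geq0$ be integer, with $hb\leq(hD)^+y$ for all row vectors $h$
with entries in $\{0,\pm1\}$. Then an integer $z$ with $Dz=b$ and $0\leq z\leq y$ can be found
in polynomial time. To see this, recall that a feasible and bounded linear program with a
totally unimodular matrix and integer right-hand side has an integer optimal solution,
computable in polynomial time \cite[Chapter 19]{Sch}. Hence
$$\max\{hb-gy\ :\ -1\leq h\leq1\,,\ g\geq0\,,\ g\geq hD\}$$
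is attained at an integer point, and so is at most $0$. By scaling, $hb\leq gy$ whenever
$g\geq0$ and $g\geq hD$. By Farkas' lemma the system $Dz=b$, $0\leq z\leq y$ is feasible, and
the same fact provides an integer solution.

Now define the pattern of $b$ as the set of $\{0,\pm1\}$-vectors $h$ with $hb>0$. The proof of
Lemma \ref{split} goes through with \eqref{key} replaced by
$$hb^k\ \leq\ \sum_rn_r\,hb^r\ =\ hDy\ \leq\ (hD)^+y\ .$$
The number of patterns is bounded in terms of $d$. So merging by pattern leaves a system of
bounded dimensions, with coefficients in $\{0,\pm1\}$ and nonnegative unknowns bounded by the
entries of $w$, which Lemma \ref{digits} solves.
\end{proof}

\section{Open problems}

The first question concerns the dependence on the parameters. The pattern of a type is
determined by its position relative to at most $2^{l+m}$ hyperplanes in $\R^{l+m}$, so there
are in fact only $2^{O((l+m)^2)}$ patterns. Our bound for part 1 of Theorem \ref{tables} is
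therefore doubly exponential in the parameters, whereas that of \cite{KKLMO} is singly
exponential. The loss occurs only in Lemma \ref{digits}: the merged problem has at most $t$
layers and could be passed to any $n$-fold algorithm instead. Is there an equally elementary
proof of a singly exponential bound? Can every instance be reduced efficiently to one whose
number of layers is polynomial in $l$ and $m$?

The second question concerns huge four-way tables, which are fixed-parameter tractable by
\cite{KKLMO} when the three short sides are the parameters. For these, Lemma \ref{split} fails
already for one type. Indeed, some three-way line sums $b$ admit a nonnegative rational table
but no integer one \cite{DO2}, and then some multiple $nb$ has an integer table that cannot be
split. It would be interesting to have a proof for four-way tables as short as the one given here.

\begin{thebibliography}{99}

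\bibitem{BT}
Baum, S., Trotter, L.E., Jr.:
Integer rounding and polyhedral decomposition for totally unimodular systems.
Lecture Notes in Economics and Mathematical Systems 157:15--23 (1978)

\bibitem{BC}
Boudet, A., Comon, H.:
Diophantine equations, Presburger arithmetic and finite automata.
Lecture Notes in Computer Science 1059:30--43 (1996)

\bibitem{CKLPP}
Cslovjecsek, J., Kouteck\'y, M., Lassota, A., Pilipczuk, M., Polak, A.:
Parameterized algorithms for block-structured integer programs with large entries.
TheoretiCS (2025), arXiv:2311.01890

\bibitem{DK}
Danilov, V.I., Koshevoy, G.A.:
Discrete convexity and unimodularity I.
Advances in Mathematics 189:301--324 (2004)

\bibitem{DKOS}
De Loera, J., Kim, E.D., Onn, S., Santos, F.:
Graphs of transportation polytopes.
Journal of Combinatorial Theory Series A 116:1306--1325 (2009)

\bibitem{DO1}
De Loera, J., Onn, S.:
The complexity of three-way statistical tables.
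SIAM Journal on Computing 33:819--836 (2004)

\bibitem{DO2}
De Loera, J., Onn, S.:
All linear and integer programs are slim 3-way transportation programs.
SIAM Journal on Optimization 17:806--821 (2006)

\bibitem{EK}
Edmonds, J., Karp, R.M.:
Theoretical improvements in algorithmic efficiency for network flow problems.
Journal of the ACM 19:248--264 (1972)

\bibitem{FF}
Ford, L.R., Jr., Fulkerson, D.R.:
Flows in Networks. Princeton University Press (1962)

\bibitem{Gal}
Gale, D.:
A theorem on flows in networks.
Pacific Journal of Mathematics 7:1073--1082 (1957)

\bibitem{GR}
Gijswijt, D., Regts, G.:
Polyhedra with the integer Carath\'eodory property.
Journal of Combinatorial Theory Series B 102:62--70 (2012)

\bibitem{HOR}
Hemmecke, R., Onn, S., Romanchuk, L.:
$n$-Fold integer programming in cubic time.
Mathematical Programming 137:325--341 (2013)

\bibitem{KKLMO}
Knop, D., Kouteck\'y, M., Levin, A., Mnich, M., Onn, S.:
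Multitype integer monoid optimization and applications.
arXiv:1909.07326 (2019)

\bibitem{KK}
Koana, T., Kumabe, S.:
High-multiplicity bin packing is FPT.
arXiv:2609.16923 (2026)

\bibitem{KLO}
Kouteck\'y, M., Levin, A., Onn, S.:
A parameterized strongly polynomial algorithm for block structured integer programs.
arXiv:1802.05859 (2018)

\bibitem{LL}
Lassota, A., Ligthart, K.:
Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides.
arXiv:2601.23083 (2026)

\bibitem{Lig}
Ligthart, K.:
Value functions of separable convex integer programs are periodically convex.
arXiv:2606.30330 (2026)

\bibitem{Mot}
Motzkin, T.S.:
The multi-index transportation problem.
Bulletin of the American Mathematical Society 58:494 (1952)

\bibitem{Onn}
Onn, S.:
Huge tables and multicommodity flows are fixed-parameter tractable via unimodular integer Carath\'eodory.
arXiv:1511.03403 (2015)

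\bibitem{OS}
Onn, S., Sarrabezolles, P.:
Huge unimodular $n$-fold programs.
SIAM Journal on Discrete Mathematics 29:2277--2283 (2015)

\bibitem{Sch}
Schrijver, A.:
Theory of Linear and Integer Programming. Wiley (1986)

\end{thebibliography}
\end{document}
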